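# A sharp efficiency bound for conditional mean dimension reduction in single-factor Gaussian tensor time series

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asymptotic relative efficiency; Dimension reduction; Factor model; Martingale difference divergence; Negative type; Tensor time series

## Abstract

The choice of distance in the cumulative tensor martingale difference divergence is studied through the asymptotic efficiency of the loading space estimator relative to the autocovariance estimator. One lag is used. The series is stationary, ergodic and Gaussian, with a fixed number $p\ge3$ of entries, a single dynamic factor, an arbitrary mean and an arbitrary nonsingular covariance. The Frobenius distance is shown to have efficiency above $\sqrt3/2$ for every such series, while its efficiency has no upper bound. No fixed separable Borel metric of negative type with finite Gaussian second moments has a better worst case. Moreover, the worst-case efficiency of such a metric is zero unless it is almost everywhere a function of the Frobenius distance. Neither invariance nor continuity is assumed. Without the triangle inequality, the best guarantee is determined exactly for each growth exponent in $[1,2)$. For Gaussian series with any number of factors, every such metric is strictly dominated by a weighted autocovariance estimator.

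## 1. Introduction

Factor models reduce a tensor time series to a small core that carries its dynamics. The loading spaces are commonly estimated by an eigenanalysis of autocovariances; see Lam and Yao (2012) for vectors, Wang et al. (2019) for matrices and Chen et al. (2022) for tensors. Han et al. (2024) obtained minimax rates for iterated versions of these methods.

Autocovariances miss factors that are predictable only nonlinearly. Lee and Shao (2018) therefore replaced them by a matrix version of the martingale difference divergence of Shao and Zhang (2014), and Lee et al. (2025) developed a counterpart for tensor response regression. For tensor time series, Lee and Zhang (2024) introduced the cumulative tensor martingale difference divergence (CTMDD). A distinctive feature of their method is that any distance of strong negative type may be used. They proved the rate $n^{-1/2}$ for all such distances, and on numerical grounds they recommended two alternatives to the Frobenius distance for large tensors.

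A common rate does not tell us which distance to use, or what the protection against nonlinearity costs when the data are linear. Related estimators for conditional moment restrictions are known to be inefficient in general (Domínguez and Lobato, 2004; Song et al., 2024), and Rolla and Giovannelli (2022) compared the two kinds of factor estimators in forecasting. We are not aware of a uniform bound on the loss, or of an optimality result over distances.

In this article, we answer both questions in the manner of Hodges and Lehmann (1956), who bounded the loss of the Wilcoxon test against the $t$ test. Consider stationary ergodic Gaussian series with a fixed number $p\ge3$ of entries and a single dynamic factor, and use one lag. Let $e(K)$ be the worst-case efficiency of the estimator with distance $K$ relative to the autocovariance estimator. We prove that
$$
\max_K e(K)=\frac{\sqrt3}{2}\approx0.866,
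$$
where $K$ ranges over all separable Borel metrics of negative type with finite Gaussian second moments. The Frobenius distance attains the maximum. Asymptotically it needs less than 15.5% more observations than the autocovariance estimator, whatever the dimension and the covariance.

The bound over all distances rests on a rigidity theorem. In the same setting, $e(K)>0$ forces $K$ to be almost everywhere a function of the Frobenius distance. For tensors with at least two modes, each of size at least two, both alternatives proposed by Lee and Zhang (2024) have worst-case efficiency zero. We also show that the constant is due to the triangle inequality, and find the best constant under weaker growth restrictions.

Two earlier lines of work are close to ours. Székely and Rizzo (2012) characterized distance covariance by assuming invariance under rigid motions and equivariance under scaling, whereas here invariance is deduced from an efficiency requirement. Also, under Gaussianity the Frobenius distance leads to the spatial rank function. Its efficiency for spherical laws was computed by Chaudhuri (1992) and Möttönen et al. (1997), and those Gaussian values are the spherical case of formula (A.2) below. Our averaging over a group borrows the idea of the Hunt–Stein theorem (Lehmann and Romano, 2005, Chapter 8).

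Section 2 fixes the notation and recalls the estimator. Section 3 states the efficiency results, Section 4 gives examples, and Section 5 concludes. The proofs of the results in Section 3 are in Appendix A.

## 2. Preparation

### 2.1. Notations

Let $\mathcal X_t\in\mathbb R^{r_1\times\cdots\times r_m}$, $p=r_1\cdots r_m$ and $x_t=\mathrm{vec}(\mathcal X_t)$. We identify tensors with vectors, so the Euclidean norm $|x|$ is the Frobenius norm. We fix a mode $k$ with $r=r_k\ge2$, put $q=p/r$, and write $\mathbf X_t=(\mathcal X_t)_{(k)}\in\mathbb R^{r\times q}$ for the mode-$k$ matricization. The Tucker product is denoted by $[\![\,\cdot\,;\mathbf C_1,\dots,\mathbf C_m]\!]$.

For random variables, $\langle f,g\rangle=\mathbb E(fg)$ and $\|f\|_2^2=\langle f,f\rangle$. A prime denotes an independent copy. We write $(a)_j=a(a+1)\cdots(a+j-1)$. All dimensions are fixed as the sample size $n$ grows.

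### 2.2. Cumulative tensor martingale difference divergence

With an unrestricted mean $\mu=\mathbb E\mathcal X_t$, the model of Lee and Zhang (2024) is
$$
\mathbb E(\mathcal X_t\mid\mathcal F_{t-1})=\mu+[\![\mathcal Z_t;\mathbf C_1,\dots,\mathbf C_m]\!],\tag{1}
$$
where $\mathcal F_{t-1}$ is generated by the past and $\mathbf C_j\in\mathbb R^{r_j\times d_j}$ has orthonormal columns. Write $\mathbf C=\mathbf C_k$ and $d=d_k$, and let $(\mathbf C,\mathbf C_0)$ be orthogonal.

**Definition 2.1.** The class $\mathcal K$ consists of the functions $K(x,y)=\frac12\|\phi(x)-\phi(y)\|_H^2$, with $\phi$ a Borel map from $\mathbb R^p$ to a separable Hilbert space $H$, such that $\mathbb EK(X,0)^2<\infty$ for every nonsingular Gaussian vector $X$. We call $K\in\mathcal K$ a *distance* if it satisfies the triangle inequality.

By Schoenberg's embedding, every separable Borel metric of negative type with these moments is a distance in this sense; see Lyons (2013). The powers $L_\alpha(x,y)=|x-y|^\alpha$, $0<\alpha\le2$, belong to $\mathcal K$. The Frobenius distance is $K_1=L_1$.

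With $h_0=1$ lag, the sample CTMDD matrix is
$$
\widehat{\mathbf M}=\frac{-1}{(n-1)^2}\sum_{t_1,t_2=2}^n(\mathbf X_{t_1}-\overline{\mathbf X})(\mathbf X_{t_2}-\overline{\mathbf X})^\top K(x_{t_1-1},x_{t_2-1}),
$$
where $\overline{\mathbf X}$ averages $\mathbf X_2,\dots,\mathbf X_n$. Let $\widehat{\mathbf P}$ project onto its $d$ leading eigenvectors. The error is $\mathcal D=\|\widehat{\mathbf P}-\mathbf C\mathbf C^\top\|_F$.

We call the case $K=L_2$ the *autocovariance estimator*. It is the estimator of Lam and Yao (2012) when $m=1$. For $m\ge2$, it is that of Wang et al. (2019) and Chen et al. (2022), with the later observation placed on the left as model (1) requires.

## 3. Efficiency of conditional mean dimension reduction

### 3.1. Gaussian factor models and the asymptotic risk

Let $X$ have the law of $x_{t-1}$ and covariance $\Sigma$. Denote the eigenvalues of $\Sigma$ by $s_1,\dots,s_p$ and the standardized principal components by $z_1,\dots,z_p$. For a Gaussian series there are $d\times q$ matrices $\mathbf A_i$ with
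$$
\mathbb E\{\mathbf C^\top(\mathbf X_t-\mu_{(k)})\mid x_{t-1}\}=\sum_{i=1}^p\mathbf A_iz_i .
$$

**Condition 3.1.** The series is stationary, ergodic and Gaussian, and satisfies (1) with $1\le d<r$. Both $\Sigma$ and $\sum_i\mathbf A_i\mathbf A_i^\top$ are nonsingular.

**Condition 3.2.** There is a single dynamic factor: $\mathbb E(\mathcal X_t\mid\mathcal F_{t-1})=\mu+f_t\,\mathcal U$ for a scalar series $f_t$ and a fixed tensor $\mathcal U$.

**Condition 3.3.** We have $\mathcal X_t=\mu+[\![\mathcal Y_t;\mathbf C_1,\dots,\mathbf C_m]\!]+\mathcal V_t$. The entries of $\mathcal Y_t$ are mutually independent centered series. The entries of $\mathcal V_t$ are $N(0,\sigma^2)$, independent of each other, over time, and of $\{\mathcal Y_t\}$.

The last requirement in Condition 3.1 says that one lag identifies the loading space. Condition 3.2 allows any covariance, and $\mathcal U$ need not have rank one. Condition 3.3 allows any number of factors.

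For a centered $f\in L^2(X)$, define
$$
(Tf)(x)=-\mathbb E\{f(X')K(x,X')\}+\text{constant},\tag{2}
$$
where the constant makes $Tf$ centered. Put
$$
\mathbf G=\sum_i\mathbf A_i\,Tz_i,\qquad \mathbf\Lambda=\sum_{i,j}\langle z_j,Tz_i\rangle\mathbf A_i\mathbf A_j^\top,\qquad \mathbf Y_t=\mathbf C_0^\top(\mathbf X_t-\mu_{(k)}),\qquad \mathbf\Omega=\mathbb E(\mathbf Y_t^\top\mathbf Y_t).
$$

**Proposition 3.1.** *Assume Condition 3.1, let $K\in\mathcal K$, and suppose that $\mathbf\Lambda$ is nonsingular. Then $n\mathcal D^2$ converges in law to $2\|\mathbf N\|_F^2$, where $\mathbf N$ is a centered Gaussian matrix with the covariance of $\mathbf Y_t\mathbf G(x_{t-1})^\top\mathbf\Lambda^{-1}$. The mean of the limit is*
$$
R(K)=2\,\mathrm{tr}\{\mathbf\Lambda^{-1}\mathbb E(\mathbf G\mathbf\Omega\mathbf G^\top)\mathbf\Lambda^{-1}\}.\tag{3}
$$

The matrix $\mathbf\Lambda$ is nonsingular for every $L_\alpha$. It is also nonsingular for every distance of strong negative type, by Proposition 3.1 of Lee and Zhang (2024). If it is singular, the population matrix does not identify the loading space and we set $R(K)=\infty$. The asymptotic relative efficiency is
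$$
\mathrm{ARE}(K)=R(L_2)/R(K).
$$

Under Condition 3.2, let $\ell=\mathbb E(f_t\mid x_{t-1})$ and $\mathbf U=\mathbf C^\top\mathcal U_{(k)}$. Then $\mathbf G=(T\ell)\mathbf U$ and $\mathbf\Lambda=\langle\ell,T\ell\rangle\mathbf U\mathbf U^\top$. Hence the limiting covariances for different $K$ are proportional, and
$$
\mathrm{ARE}(K)=\frac{\eta(K)}{\eta(L_2)},\qquad \eta(K)=\frac{\langle\ell,T\ell\rangle^2}{\|\ell\|_2^2\,\|T\ell\|_2^2},\tag{4}
$$
with $\eta(K)=0$ if $T\ell=0$. Thus the CTMDD acts as an instrumental variable method with instrument $T\ell$, while the optimal instrument based on $x_{t-1}$ is $\ell$ (cf. Chamberlain, 1987).

The triangle inequality makes the instrument bounded, and this always costs some efficiency. Define the quadratic counterpart of $K$ by
$$
K^{\rm lin}(x,y)=\tfrac12(x-y)^\top\mathbf W(x-y),\qquad \mathbf W=-\Sigma^{-1}\mathbb E\{(X-\mu)(X'-\mu)^\top K(X,X')\}\Sigma^{-1}.
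$$
It yields a weighted autocovariance estimator.

**Theorem 3.1.** *Under Condition 3.1, every distance $K$ with $R(K)<\infty$ satisfies $R(K^{\rm lin})<R(K)$.*

Here the number of factors is arbitrary, and $K$ may be chosen with full knowledge of the law of the series.

### 3.2. A guarantee for the Frobenius distance

For $1\le\alpha<2$, let
$$
e_\alpha=\Big\{\sum_{j=0}^\infty\frac{\{(1-\alpha/2)_j\}^2}{(2j)!}\Big\}^{-1}.\tag{5}
$$
Since $(2j)!=4^jj!\,(1/2)_j$, the binomial series gives $e_1=\sqrt3/2$. Also, $e_{3/2}\approx0.965$, and $e_\alpha\to1$ as $\alpha\to2$.

**Theorem 3.2.** *Assume Condition 3.1 and let $1\le\alpha<2$.*

1. *We have $R(L_\alpha^{\rm lin})>e_\alpha R(L_\alpha)$.*
2. *If Condition 3.2 or Condition 3.3 also holds, then $\mathrm{ARE}(L_\alpha)>e_\alpha$.*
3. *Over the series that also satisfy Condition 3.2, $\sup\mathrm{ARE}(K_1)=\infty$.*

Two effects are at work. The nonlinear part of the instrument adds variance, which the first assertion bounds. The linear part weights the principal components more evenly than the autocovariance estimator does, and under Condition 3.2 or 3.3 this can only help. The second effect can make the CTMDD the better method even for Gaussian data.

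### 3.3. Limits for general distances

**Definition 3.1.** For $K\in\mathcal K$, the worst-case efficiency $e(K)$ is the infimum of $\mathrm{ARE}(K)$ over all series of the given size that satisfy Conditions 3.1 and 3.2.

**Theorem 3.3.** *Let $p\ge3$ and $K\in\mathcal K$. If $e(K)>0$, there is a function $F$ such that $K(x,y)=F(|x-y|)$ for Lebesgue almost every $(x,y)$. If $K$ is continuous, such a representation holds everywhere.*

**Theorem 3.4.** *Let $p\ge3$ and $K\in\mathcal K$.*

1. *If $K$ is a distance, then $e(K)\le\sqrt3/2=e(K_1)$.*
2. *If $K(x,0)\le C(1+|x|^\alpha)$ for some constant $C$ and some $1\le\alpha<2$, then $e(K)\le e_\alpha=e(L_\alpha)$.*

Equivalently, for every distance the worst-case risk ratio $\sup R(K)/R(L_2)$ is at least $2/\sqrt3$, and this lower bound is attained.

**Remark 3.1.** Theorem 3.3 and the upper bounds on $e(K)$ remain true for any fixed number $h_0$ of lags. Their proofs use only 1-dependent series. For such series, each lag beyond the first adds $O_p(n^{-1})$ to $\widehat{\mathbf M}$ and leaves Proposition 3.1 unchanged. The guarantee of Theorem 3.2 is proved only for $h_0=1$.

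**Remark 3.2.** For $1<\alpha<2$, the function $L_\alpha$ violates the triangle inequality but still has strong negative type; see Székely et al. (2007) and Sejdinovic et al. (2013). It therefore still detects nonlinear mean dependence. Replacing $K_1$ by $L_{3/2}$ raises $e(K)$ from $0.866$ to $0.965$, which no distance can achieve.

## 4. Examples

The first two examples concern the alternatives to $K_1$ in Lee and Zhang (2024). In both we assume $m\ge2$ and $r_j\ge2$ for all $j$.

**Example 4.1.** Let $K_2(x,y)$ be the square root of the sum of the Euclidean norms of the columns of $(x-y)_{(k)}$. It equals $1$ when the only nonzero entry of $x-y$ is $1$. It equals $2^{1/4}$ when the nonzero entries are two copies of $2^{-1/2}$ in different columns. Both differences have norm one and $K_2$ is continuous, so Theorem 3.3 gives $e(K_2)=0$.

**Example 4.2.** The Mahalanobis-type distance is $K_3(x,y)=N(x-y)$, where $N(x)=(x^\top Qx)^{1/2}$, $Q=\Sigma_m^{-1}\otimes\cdots\otimes\Sigma_1^{-1}$, and $\Sigma_j$ is the population mode-$j$ covariance. It depends on the law, so it needs a separate argument.

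Let $u$ be the unit tensor with entries $c_1>c_2>0$ at positions $(1,\dots,1)$ and $(2,\dots,2)$, and zeros elsewhere. By Lemma A.1 we may take $X=W+\epsilon zu$ and $\ell\propto z$, where $W$ is standard Gaussian on $u^\perp$ and $z$ is an independent $N(0,1)$ variable. Then $\eta(L_2)=1$ and
$$
\Sigma_j=(p/r_j)I-(1-\epsilon^2)\,\mathrm{diag}(c_1^2,c_2^2,0,\dots,0).
$$
As $\epsilon\to0$, $Q$ tends to a positive diagonal matrix $Q_0$, with associated norm $N_0$. Its entries at the two positions differ, so $u^\top Q_0v\ne0$ for some $v\perp u$.

Gaussian integration by parts and bounded convergence give, in $L^2$,
$$
\epsilon^{-1}Tz=\mathbb E\{\partial_uN(X-X')\mid X\}\to g(W),\qquad g(w)=\mathbb E\,\partial_uN_0(w-W').
$$
The function $g$ is continuous, and $g(tv)\to u^\top Q_0v/N_0(v)\ne0$ as $t\to\infty$. Thus $\|Tz\|_2\ge c\epsilon$ for small $\epsilon$. A second integration by parts gives
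$$
\langle z,Tz\rangle=\epsilon^2\,\mathbb E\,\partial_u^2N(X-X')\le C\epsilon^2\,\mathbb E|W-W'|^{-1}=O(\epsilon^2).
$$
Hence $\mathrm{ARE}(K_3)=O(\epsilon^2)$. The efficiency decays at least as fast as the reciprocal of the condition number of $\Sigma$.

**Example 4.3.** Condition 3.1 alone does not suffice for the second assertion of Theorem 3.2. Take $k=1$ and a $2\times3$ matrix of independent Gaussian series. Entries $(1,1)$ and $(1,2)$ are AR(1) with coefficient $1/2$ and variances $1$ and $\epsilon$. The others are serially independent, with variance $\epsilon^4$ at $(2,1)$ and $\epsilon$ elsewhere. In the notation of Lemma A.2, formula (3) gives
$$
R(L_2)\le16\epsilon^4,\qquad R(K_1)\ge\frac{8\epsilon^4w_2^2}{(w_1+\epsilon^2w_2)^2}.
$$
By that lemma, $\mathrm{ARE}(K_1)\le2(w_1/w_2+\epsilon^2)^2\to0$.

## 5. Conclusion

For single-factor Gaussian series with $p\ge3$ and one lag, no fixed distance improves on the worst-case efficiency $\sqrt3/2$ of the Frobenius distance. A positive guarantee requires a function of that distance, and a better guarantee requires giving up the triangle inequality.

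These are worst-case statements as $n\to\infty$ in fixed dimension. They do not contradict the simulations of Lee and Zhang (2024), in which $p$ exceeds $n$. Guarantees for several lags and for non-Gaussian classes remain open.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Center $\phi$, so that $(Tf)(x)=\mathbb E\{f(X')\langle\phi(X'),\phi(x)\rangle_H\}$. Regard
$$
B=\mathbb E\{(\mathbf X_t-\mu_{(k)})\otimes\phi(x_{t-1})\},\qquad \widehat B=\frac1{n-1}\sum_{t=2}^n(\mathbf X_t-\overline{\mathbf X})\otimes\phi(x_{t-1})
$$
as operators from $H^q$ to $\mathbb R^r$. Expanding $K$ shows that $\widehat{\mathbf M}=\widehat B\widehat B^*$. Also $BB^*=\mathbf C\mathbf\Lambda\mathbf C^\top$, and $\widehat B\to B$ by the ergodic theorem.

By (1) and Gaussianity, $\mathbf Y_t$ is independent of $\mathcal F_{t-1}$. With bars denoting sample means,
$$
\mathbf C_0^\top\widehat B=\frac1{n-1}\sum_t\mathbf Y_t\otimes\phi(x_{t-1})-\overline{\mathbf Y}\otimes\overline\phi .
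$$
The first term averages square integrable martingale differences, so it is $O_p(n^{-1/2})$. The second is $o_p(n^{-1/2})$.

Let $\widehat{\mathbf M}_d^+$ be the pseudoinverse of $\widehat{\mathbf P}\widehat{\mathbf M}$. Then $\widehat{\mathbf M}_d^+\to\mathbf C\mathbf\Lambda^{-1}\mathbf C^\top$, and eventually $\widehat{\mathbf P}=\widehat B\widehat B^*\widehat{\mathbf M}_d^+$. Therefore
$$
\sqrt n\,\mathbf C_0^\top\widehat{\mathbf P}=n^{-1/2}\sum_t\mathbf Y_t\mathbf G(x_{t-1})^\top\mathbf\Lambda^{-1}\mathbf C^\top+o_p(1).
$$
Since $\mathcal D^2=2\|\mathbf C_0^\top\widehat{\mathbf P}\|_F^2$, the central limit theorem for stationary ergodic square integrable martingale differences (Billingsley, 1961) gives the limit law. Independence of $\mathbf Y_t$ and $x_{t-1}$ gives (3). ∎

### A.2. Proof of Theorem 3.1

Let $J=\mathbb E\{\phi(X)(X-\mu)^\top\}\Sigma^{-1}$. Then $\mathbf W=J^*J$, so $K^{\rm lin}$ has the embedding $x\mapsto J(x-\mu)$. Since $\mathbb E\{z_iJ(X-\mu)\}=\mathbb E\{z_i\phi(X)\}$, the numbers $\langle z_j,Tz_i\rangle$ are the same for $K$ and $K^{\rm lin}$. Hence the two share $\mathbf\Lambda$, and $\mathbf G^{\rm lin}$ is the entrywise projection of $\mathbf G$ onto $\mathrm{span}(z_1,\dots,z_p)$. With $\mathbf G^\perp=\mathbf G-\mathbf G^{\rm lin}$,
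$$
R(K)-R(K^{\rm lin})=2\,\mathbb E\|\mathbf\Lambda^{-1}\mathbf G^\perp\mathbf\Omega^{1/2}\|_F^2 .
$$
The triangle inequality gives, for every $x$,
$$
|\mathbb E\{z_i'K(x,X')\}|=|\mathbb E[z_i'\{K(x,X')-K(x,0)\}]|\le\mathbb E\{|z_i'|K(X',0)\}<\infty .
$$
So $\mathbf G$ is bounded. The linear function $\mathbf G^{\rm lin}$ is nonzero because $\mathbf\Lambda\ne0$, and it is therefore unbounded. Thus $\mathbf G^\perp\neq0$ in $L^2$. Since $\mathbf\Omega$ is positive definite, the difference is positive. ∎

### A.3. Two lemmas

**Lemma A.1.** *For every $\mu$, every positive definite $\Sigma$ and every $u\ne0$, there is a 1-dependent series satisfying Conditions 3.1 and 3.2 with $X\sim N(\mu,\Sigma)$ and $\ell\propto u^\top(X-\mu)$.*

*Proof.* Let $v$ be a nonzero rank-one tensor and put $\Gamma=\delta vu^\top\Sigma$. For small $\delta>0$, the matrix $\Sigma+\Gamma e^{-i\omega}+\Gamma^\top e^{i\omega}$ is positive definite for all $\omega$. So there is a stationary Gaussian series with mean $\mu$, covariance $\Sigma$, $\mathrm{cov}(x_t,x_{t-1})=\Gamma$ and no correlation at longer lags. For $w\perp v$, the variable $w^\top x_t$ is independent of the past. This gives Condition 3.2 with $\mathcal U=v$ and $\ell=\delta u^\top(X-\mu)$. ∎

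**Lemma A.2.** *Let $X\sim N(\mu,\Sigma)$ be nonsingular, let $K=L_\alpha$ with $1\le\alpha<2$, and put $\theta_i=\langle z_i,Tz_i\rangle$ and $w_i=\theta_i/s_i$.*

1. *For $i\ne j$, $\langle z_j,Tz_i\rangle=\langle Tz_j,Tz_i\rangle=0$.*
2. *If $s_i\ge s_j$, then $\theta_i\ge\theta_j>0$ and $w_i\le w_j$.*
3. *We have $e_\alpha\|Tz_i\|_2^2<\theta_i^2$.*
4. *If $\alpha=1$, $s_1=1$ and all other $s_j$ tend to zero, then $w_2/w_1\to\infty$.*

*Proof.* Put $a=1-\alpha/2$. For a constant $c>0$,
$$
|x|^\alpha=2c\int_0^\infty(1-e^{-t|x|^2/4})\,t^{a-2}dt .
$$
With $\tau_j=ts_j/2$, Gaussian integration gives $Tz_i=2c\int_0^\infty g_t\,t^{a-2}dt$, where
$$
g_t=\frac{\tau_iz_i}{1+\tau_i}\prod_{j=1}^p(1+\tau_j)^{-1/2}\exp\Big\{-\frac{\tau_jz_j^2}{2(1+\tau_j)}\Big\}.
$$
This is odd in $z_i$ and even in the other coordinates, which proves the first assertion.

Fix $i$, append $s_{p+1}=s_{p+2}=s_i$, and set
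$$
\psi(t)=\prod_{j=1}^{p+2}(1+ts_j)^{-1/2},\qquad b_j(t)=\frac{ts_j}{1+ts_j}.
$$
Two more Gaussian integrals give
$$
\langle z_i,g_t\rangle=\frac{ts_i}{2}\psi(t),\qquad
\langle g_t,g_{t'}\rangle=\frac{tt's_i^2}{4}\psi(t)\psi(t')\prod_{j=1}^{p+2}\Big\{1-\frac{b_j(t)b_j(t')}{4}\Big\}^{-1/2}.
$$
Every $g_t$ has the sign of $z_i$, so Tonelli's theorem applies. In particular,
$$
w_i=c\int_0^\infty\frac{t^{a-1}}{1+ts_i}\prod_{j=1}^p(1+ts_j)^{-1/2}dt.\tag{A.1}
$$
The second assertion follows because $1/(1+ts)$ decreases and $s/(1+ts)$ increases in $s$. In the setting of the fourth, $w_1$ stays bounded, while Fatou's lemma gives $\liminf w_2\ge c\int_0^\infty\{t(1+t)\}^{-1/2}dt=\infty$.

For the third assertion, let $t$ be random with density proportional to $t^{a-1}\psi(t)$. For a multi-index $\beta\in\mathbb N_0^{p+2}$, put
$$
c_\beta=\prod_j\frac{(1/2)_{\beta_j}}{\beta_j!},\qquad m_\beta=\mathbb E\prod_jb_j(t)^{\beta_j}.
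$$
Expanding the product in $\langle g_t,g_{t'}\rangle$ yields
$$
\frac{\|Tz_i\|_2^2}{\theta_i^2}=\sum_\beta4^{-|\beta|}c_\beta m_\beta^2.\tag{A.2}
$$
For $0\le y<1$, we have $\psi(t)\prod_j\{1-yb_j(t)\}^{-1/2}=\psi((1-y)t)$. A change of variable gives $\mathbb E\prod_j\{1-yb_j(t)\}^{-1/2}=(1-y)^{-a}$. Comparing coefficients,
$$
\sum_{|\beta|=l}c_\beta m_\beta=\frac{(a)_l}{l!},\qquad l\ge0.\tag{A.3}
$$
Choose $j_*$ with $s_{j_*}$ maximal, so that $b_j\le b_{j_*}$ for all $j$. Keeping only the multi-index supported on $j_*$ in (A.3), we obtain for $|\beta|=l\ge1$
$$
m_\beta\le\mathbb E\,b_{j_*}(t)^l<\frac{(a)_l}{(1/2)_l}.
$$
Bound one factor $m_\beta$ in (A.2) in this way and sum the other by (A.3). The result is
$$
\frac{\|Tz_i\|_2^2}{\theta_i^2}<\sum_{l\ge0}\frac{\{(a)_l\}^2}{4^l\,l!\,(1/2)_l}=\frac1{e_\alpha}.\qquad∎
$$

### A.4. Proof of Theorem 3.2

Put $\kappa_i=2\|\mathbf\Lambda^{-1}\mathbf A_i\mathbf\Omega^{1/2}\|_F^2$. By Lemma A.2, $R(L_\alpha)=\sum_i\kappa_i\|Tz_i\|_2^2$ and $R(L_\alpha^{\rm lin})=\sum_i\kappa_i\theta_i^2$. The first assertion follows.

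Next let $\ell=\sum_ia_iz_i\ne0$ and $\pi_i=a_i^2/\sum_ja_j^2$. Lemma A.2 and a direct calculation for $L_2$ give
$$
\eta(L_\alpha)>e_\alpha\frac{(\sum\pi_i\theta_i)^2}{\sum\pi_i\theta_i^2},\qquad \eta(L_2)=\frac{(\sum\pi_is_i)^2}{\sum\pi_is_i^2}.\tag{A.4}
$$
We compare these by the classical single-crossing argument. Rescale the $\theta_i$ so that $\sum\pi_i\theta_i=\sum\pi_is_i$. As $s_i$ increases, $s_i+\theta_i$ increases, and $s_i-\theta_i$ can change sign only from negative to positive. Hence there is $c_0$ with $(s_i-\theta_i)(s_i+\theta_i-c_0)\ge0$ for all $i$. Summing with weights $\pi_i$ gives $\sum\pi_i\theta_i^2\le\sum\pi_is_i^2$, and so
$$
\eta(L_\alpha)>e_\alpha\,\eta(L_2).\tag{A.5}
$$
By (4), this proves the second assertion under Condition 3.2.

Under Condition 3.3, take the tensor products of the loading columns among the principal axes. Then $\mathbf\Omega=(r-d)\sigma^2I_q$, and each $\mathbf A_i$ has at most one nonzero row. Let $\ell_j$ be the sum of $\|\mathbf A_i\|_Fz_i$ over those $i$ for which that row is row $j$. For $K=L_\alpha$ or $L_2$, the matrix $\mathbf\Lambda$ is diagonal and
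$$
R(K)=2(r-d)\sigma^2\sum_{j=1}^d\frac{\|T\ell_j\|_2^2}{\langle\ell_j,T\ell_j\rangle^2}.
$$
Applying (A.5) to each $\ell_j$ proves the claim.

For the third assertion, use Lemma A.1 with $\Sigma=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$, $\pi_1=\epsilon$ and $\pi_2=1-\epsilon$. Then (A.4) gives $\eta(L_2)\le4\epsilon$ and $\eta(K_1)\ge e_1\theta_2/\theta_1=e_1\epsilon w_2/w_1$. By Lemma A.2, $\mathrm{ARE}(K_1)\to\infty$ as $\epsilon\to0$. ∎

### A.5. Proof of Theorem 3.3

Let $e_0=e(K)>0$. When $\ell$ is a principal component, $\eta(L_2)=1$. Hence Lemma A.1 and (4) show that
$$
0<\sqrt{e_0}\,\|Tz\|_2\le\langle z,Tz\rangle\tag{A.6}
$$
for every nonsingular Gaussian $X$ and each of its standardized principal components $z$.

*Step 1: smoothing.* Consider the group of maps $gx=\sigma Ox+b$, with $\sigma>0$, $O\in SO(p)$ and $b\in\mathbb R^p$. Let $dg$ be its right Haar measure. For a smooth, compactly supported probability density $\rho$ on the group, set
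$$
K_\rho(x,y)=\int K(gx,gy)\rho(g)\,dg .
$$
If $z$ is a standardized principal component of $X$, it is also one of $gX$. So each $K(g\,\cdot,g\,\cdot)$ satisfies (A.6). Since $T$ is linear in $K$, Minkowski's inequality shows that $K_\rho$ satisfies (A.6) too. The bounds below justify the interchange of integrals.

The function $\|\phi\|_H^2$ is integrable under all nonsingular Gaussian laws. Its Lebesgue integral over the centered ball of radius $L$ is therefore $O(e^{\delta L^2})$ for every $\delta>0$. Integrating first over $b$, we get for each compact set $S$ in the group and each $\delta>0$
$$
\int_SK(gx,gy)\,dg\le C_{S,\delta}\,e^{\delta(|x|^2+|y|^2)}.\tag{A.7}
$$
Thus $K_\rho\in\mathcal K$, with embedding $x\mapsto(\phi(gx))_g\in L^2(\rho\,dg;H)$. Translations are continuous in $L^2_{\rm loc}(\mathbb R^p;H)$, so this embedding and $K_\rho$ are continuous.

By right invariance,
$$
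K_\rho(hx,hy)=\int K(gx,gy)\rho(gh^{-1})\,dg,\tag{A.8}
$$
which is smooth in the group element $h$. For $v=y-x\ne0$ and $\xi\in\mathbb R^p$, let
$$
D=\{\xi v^\top-v\xi^\top+(\xi^\top v)I\}/|v|^2 .
$$
The vector field $w\mapsto D(w-x)$ belongs to the Lie algebra of the group. It vanishes at $x$, equals $\xi$ at $y$, and has norm at most $C(1+|x|)|\xi|/|v|$ in that algebra. Together with translations, these fields show that $h\mapsto(hx,hy)$ is a submersion. So $K_\rho$ is smooth off the diagonal. Differentiating (A.8) and using (A.7) gives, for every $\delta>0$,
$$
|\nabla_yK_\rho(x,y)|\le\frac{C_\delta\,e^{\delta(|x|^2+|y|^2)}}{|x-y|}.\tag{A.9}
$$

*Step 2: Gaussian laws close to a hyperplane.* Let $\Pi$ be an affine hyperplane with unit normal $u$, and put $\chi(x,y)=u^\top\nabla_yK_\rho(x,y)$. Take $X=W+\epsilon zu$, where $W$ is standard Gaussian on $\Pi$ with center $b\in\Pi$, and $z$ is an independent $N(0,1)$ variable. Integration by parts in $z'$ shows that the operator $T$ of $K_\rho$ satisfies
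$$
-\epsilon^{-1}Tz=\mathbb E\{\chi(X,X')\mid X\}-\mathbb E\chi(X,X').
$$
We have $|X-X'|\ge|W-W'|$, and $|W-W'|^{-1}\in L^{3/2}$ because $\dim\Pi\ge2$. By (A.9) and Hölder's inequality, $(1+|z|)|\chi(X,X')|$ has an integrable bound that is uniform in $\epsilon\le1$.

Put $g_b(x)=\mathbb E\chi(x,W')$. As $\epsilon\to0$, dominated convergence gives
$$
-\epsilon^{-1}Tz\to g_b(W)-\mathbb Eg_b(W)\ \text{ in }L^1,\qquad -\epsilon^{-1}\langle z,Tz\rangle\to\mathbb E\{z\,g_b(W)\}=0 .
$$
The second limit and (A.6) force $\epsilon^{-1}\|Tz\|_2\to0$. Hence $g_b$ is almost everywhere constant on $\Pi$.

Apply this to a countable dense set of centers $b$. For $x,\tilde x\in\Pi$ outside one null set,
$$
\int_\Pi\{\chi(x,y)-\chi(\tilde x,y)\}\,e^{-|y-b|^2/2}\,dy=0
$$
for all those $b$, and by continuity for all $b\in\Pi$. Uniqueness of Laplace transforms shows that the expression in braces vanishes for almost every $y$. Since $\chi$ is continuous off the diagonal and $\Pi$ was arbitrary,
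$$
u^\top\nabla_y\{K_\rho(x,y)-K_\rho(\tilde x,y)\}=0\tag{A.10}
$$
whenever $y\notin\{x,\tilde x\}$ and $u$ is orthogonal to both $x-y$ and $\tilde x-y$.

*Step 3: geometry.* Fix $x\ne\tilde x$ and rotate $y$ about the line through these two points. The velocity of $y$ is orthogonal to $x-y$ and $\tilde x-y$, so (A.10) shows that $K_\rho(x,y)-K_\rho(\tilde x,y)$ stays constant. Because $p\ge3$, such rotations connect any two points that have the same pair of distances to $x$ and $\tilde x$.

It follows that, for $y\ne\tilde y$, the difference
$$
\Delta(y,\tilde y)=K_\rho(x,y)-K_\rho(x,\tilde y)
$$
is the same for all $x$ equidistant from $y$ and $\tilde y$. Taking the midpoint for $x$ shows that $\Delta$ is continuous, with $\Delta(y,y)=0$. Taking the circumcenter of three noncollinear points gives
$$
\Delta(y_1,y_2)+\Delta(y_2,y_3)=\Delta(y_1,y_3).
$$
By continuity this holds for all triples. Hence $\Delta(y,\tilde y)=\zeta(y)-\zeta(\tilde y)$ with $\zeta(y)=\Delta(y,0)$.

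Fix $t>0$. On the set $|x-y|=t$, the function $K_\rho(x,y)-\zeta(x)-\zeta(y)$ therefore depends only on $x$. Call it $F_t(x)$. By symmetry, $F_t(x)=F_t(y)$ whenever $|x-y|=t$. Any two points are joined by a chain of steps of length $t$, so $F_t$ is a constant. Letting $t\to0$ gives $F_t\to-2\zeta(x)$ for every $x$, so $\zeta$ is constant. Thus $K_\rho$ is a function of $|x-y|$.

*Step 4: removing the smoothing.* As the support of $\rho$ shrinks to the identity, $K_\rho\to K$ in $L^1_{\rm loc}(\mathbb R^{2p})$, and hence almost everywhere along a subsequence. If $K$ is continuous, the convergence holds everywhere. ∎

### A.6. Proof of Theorem 3.4

By Theorem 3.2, $e(L_\alpha)\ge e_\alpha$, so only the upper bounds remain. Assume $e_0=e(K)>0$ and take any $K_\rho$ from Section A.5. It satisfies (A.6), and $K_\rho(x,y)=\Psi(x-y)$ for a continuous radial function $\Psi$.

If $K$ is a distance, so is $K_\rho$. Then $\Psi$ is subadditive, and hence $\Psi(x)\le C(1+|x|)$. Under the assumption of the second assertion, the inequality $K(x,y)\le2K(x,0)+2K(y,0)$ gives $\Psi(x)\le C(1+|x|^\alpha)$. It is therefore enough to deduce $e_0\le e_\alpha$ from this last bound.

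We use the Lévy–Khintchine formula (Berg and Forst, 1975, Section 18). A continuous, even, conditionally negative definite function that vanishes at zero has a unique representation
$$
\Psi(x)=x^\top Qx+\int(1-\cos\omega^\top x)\,\nu(d\omega),
$$
where $Q$ is positive semidefinite and $\nu$ is a symmetric measure on $\mathbb R^p\setminus\{0\}$ with $\int\min(1,|\omega|^2)\,d\nu<\infty$. Here $Q=0$ because $\alpha<2$. The measure $\nu$ is rotation invariant by uniqueness, and nonzero by (A.6).

For $\xi\sim N(0,I_p)$ and $L\ge1$,
$$
(1-e^{-1/2})\,\nu(|\omega|>1/L)\le\int(1-e^{-L^2|\omega|^2/2})\,d\nu=\mathbb E\Psi(L\xi)\le CL^\alpha.\tag{A.11}
$$
Fix $0<b<1-\alpha/2$ and define
$$
J_b=\int|\omega_1|^{-2b}\,\omega_2^2\,e^{-\omega_2^2-\cdots-\omega_p^2}\,\nu(d\omega)>0 .
$$
The integrand is at most $|\omega_1|^{-2b}\min(1,|\omega|^2)$. Since $2b<1$, its average over a centered sphere is at most $C_b|\omega|^{-2b}\min(1,|\omega|^2)$. Since $2-2b>\alpha$, this is $\nu$-integrable by (A.11). So $J_b<\infty$.

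Now take $X=(\sqrt s\,z_1,z_2,\dots,z_p)$ with $s>0$. Let $\mathrm{He}_l$ be the Hermite polynomials, for which $\mathbb E\{\mathrm{He}_l(z)e^{i\lambda z}\}=(i\lambda)^le^{-\lambda^2/2}$. The variables $h_j=z_2\,\mathrm{He}_{2j}(z_1)/\sqrt{(2j)!}$ are centered and orthonormal, with $h_0=z_2$. By (2),
$$
\langle h_j,Tz_2\rangle=\int\mathbb E(h_je^{i\omega^\top X})\,\overline{\mathbb E(z_2e^{i\omega^\top X})}\,\nu(d\omega)=\frac{(-1)^jI_j(s)}{\sqrt{(2j)!}},
$$
where
$$
I_j(s)=\int(s\omega_1^2)^j\,\omega_2^2\,e^{-s\omega_1^2-\omega_2^2-\cdots-\omega_p^2}\,\nu(d\omega).
$$
Bessel's inequality and (A.6) give, for every $s>0$,
$$
\sqrt{e_0}\,\Big\{\sum_{j\ge0}\frac{I_j(s)^2}{(2j)!}\Big\}^{1/2}\le I_0(s).
$$
Integrate this against $s^{b-1}ds$ over $(0,\infty)$. Since $\nu(\omega_1=0)=0$, Tonelli's theorem gives $\int_0^\infty I_j(s)s^{b-1}ds=\Gamma(j+b)J_b$. By Minkowski's integral inequality in $\ell^2$,
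$$
\sqrt{e_0}\,\Big\{\sum_{j\ge0}\frac{\Gamma(j+b)^2}{(2j)!}\Big\}^{1/2}J_b\le\Gamma(b)J_b .
$$
Thus $e_0\sum_j\{(b)_j\}^2/(2j)!\le1$. Letting $b\uparrow1-\alpha/2$ gives $e_0\le e_\alpha$. ∎
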